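# From the Triangle Inequality to KL-Free PAC-Bayes Bounds for Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayes theorem of Laviolette, Marchand and Roy (2011), which bounds the first two moments of the margin for all quasi-uniform posteriors and has no KL-divergence term. The triangle inequality removes the posterior before any probability is computed. What remains is a single random variable, whose tail is bounded like that of a sample mean. The proof uses no divergence, no binomial sum and no Stirling estimate, and it treats all moments at once. It also gives a stronger statement: $\ln(2\sqrt m/\delta)$ becomes $\ln(2/\delta)$, and the condition $m\ge 8$ disappears.

## 1. Introduction

In this paper, we give a simpler proof of the main theorem of Laviolette et al. (2011, Theorem 2), the guarantee behind their MinCq algorithm. MinCq builds a majority vote by minimizing the C-bound (Lacasse et al., 2007), a risk bound that depends on the first two moments of the margin. The theorem says that these moments are close to their empirical values, simultaneously for all quasi-uniform posteriors and however many voters there are.

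The original proof bounds the exponential moment of a *squared* deviation. It passes by Pinsker's inequality to the binary KL-divergence and then invokes a theorem of Maurer (2004). That theorem rests in turn on a convex comparison with Bernoulli variables, Stirling's formula with an explicit remainder, and a Beta integral. The second moment has a separate proof, which is deferred to an extended version.

We keep one observation of Laviolette et al.: a quasi-uniform posterior and the prior give the same mean to every even function of the voter. We apply it to the *absolute* deviation. This bounds the estimation error of every posterior by one quantity that involves only the prior (Proposition 1). Chernoff's method then bounds that quantity in three lines (Theorem 2). The original statement is the special case of the first two moments (Corollary 3).

Apart from calculus and Fubini's theorem, we use only the inequalities of Markov and Jensen. In particular, we prove both the observation above and the form of Hoeffding's lemma that we need.

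## 2. Basic definitions and notation

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $S=((\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m))\sim D^m$. We also write $S$ for the empirical distribution of this sample.

Let $\mathcal H$ be a finite or infinite family of *voters* $h:\mathcal X\to\mathbb R$, chosen independently of $S$. The family is *$B$-bounded*, meaning that $|h(\mathbf x)|\le B$ for all $h$ and $\mathbf x$, where $B>0$. It is also *auto-complemented*, meaning that $-h\in\mathcal H$ whenever $h\in\mathcal H$. As usual, the maps $(h,\mathbf x)\mapsto h(\mathbf x)$ and $h\mapsto -h$ are taken to be measurable.

For a distribution $Q$ on $\mathcal H$, the *$Q$-margin* and its *$k$-th moment* under $D'\in\{D,S\}$ are

$$
\mathcal M_Q(\mathbf x,y)\stackrel{\text{def}}{=}\mathop{\mathbf E}_{h\sim Q}y\,h(\mathbf x),
\qquad
\mathcal M^{D'}_{Q^k}\stackrel{\text{def}}{=}\mathop{\mathbf E}_{(\mathbf x,y)\sim D'}\big(\mathcal M_Q(\mathbf x,y)\big)^k .
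$$

Let $P$ be the uniform distribution on $\mathcal H$. (Proposition 1 and Theorem 2 hold with the same proofs for any fixed prior $P$.) A distribution $Q$ is *quasi-uniform* (q-u) if

$$
Q(A)+Q(-A)=P(A)+P(-A)\qquad\text{for all measurable }A\subseteq\mathcal H. \tag{1}
$$

This is the condition $Q(h)+Q(-h)=P(h)+P(-h)$ of Laviolette et al., written for measures instead of densities. For $2n$ voters with $h_{i+n}=-h_i$, it reads $Q(h_i)+Q(h_{i+n})=1/n$.

Suppose that $g$ is bounded, measurable and *even*, that is, $g(-h)=g(h)$. Integrating $g$ against both sides of (1) and dividing by 2 gives

$$
\mathop{\mathbf E}_{h\sim Q}g(h)=\mathop{\mathbf E}_{h\sim P}g(h). \tag{2}
$$

## 3. The mean deviation, an upper bound for every quasi-uniform posterior

For a $k$-tuple $\mathbf h=(h^{(1)},\dots,h^{(k)})$ of voters, let

$$
f_{\mathbf h}(\mathbf x,y)\stackrel{\text{def}}{=}\prod_{j=1}^k y\,h^{(j)}(\mathbf x),
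\qquad
\Delta_{\mathbf h}\stackrel{\text{def}}{=}\frac1m\sum_{i=1}^m f_{\mathbf h}(\mathbf x_i,y_i)-\mathop{\mathbf E}_{(\mathbf x,y)\sim D}f_{\mathbf h}(\mathbf x,y).
$$

We call $Z_k\stackrel{\text{def}}{=}\mathbf E_{\mathbf h\sim P^k}|\Delta_{\mathbf h}|$ the *mean deviation*. It depends on the sample but on no posterior.

**Proposition 1.** *For every sample $S$, every integer $k\ge1$ and every q-u distribution $Q$,*

$$
\big|\mathcal M^S_{Q^k}-\mathcal M^D_{Q^k}\big|\le Z_k .
$$

*Proof.* The entries of $\mathbf h\sim Q^k$ are independent, so $(\mathcal M_Q)^k=\mathbf E_{\mathbf h\sim Q^k}f_{\mathbf h}$. By Fubini's theorem and the triangle inequality,

$$
\big|\mathcal M^S_{Q^k}-\mathcal M^D_{Q^k}\big|
=\Big|\mathop{\mathbf E}_{\mathbf h\sim Q^k}\Delta_{\mathbf h}\Big|
\le\mathop{\mathbf E}_{\mathbf h\sim Q^k}|\Delta_{\mathbf h}| .
$$

Negating one entry of $\mathbf h$ negates $\Delta_{\mathbf h}$, so $|\Delta_{\mathbf h}|$ is even in each entry. By (2), we may replace $Q$ by $P$ in one entry after another, which turns the right-hand side into $Z_k$. □

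## 4. From the mean deviation to the KL-free bound

It remains to bound the tail of the one random variable $Z_k$.

**Theorem 2.** *Let $D$ be any distribution and $\mathcal H$ any auto-complemented family of $B$-bounded functions. For all integers $m,k\ge1$ and all $\delta\in(0,1]$,*

$$
\Pr_{S\sim D^m}\left(\text{for all q-u }Q:\ \ \big|\mathcal M^D_{Q^k}-\mathcal M^S_{Q^k}\big|\le B^k\sqrt{\frac{2\ln(2/\delta)}{m}}\right)\ge1-\delta .
$$

*Proof.* Dividing the voters by $B$ divides the $k$-th moments by $B^k$, so we may assume $B=1$. Let $\varepsilon=\sqrt{2\ln(2/\delta)/m}$. By Proposition 1, it suffices to show that $\Pr(Z_k>\varepsilon)\le\delta$.

First, let $X$ be any random variable with values in $[-1,1]$, and let $\varphi(t)=\mathbf E\,e^{tX}$. Since $\varphi''(t)=\mathbf E\,X^2e^{tX}\le\varphi(t)$, we have

$$
(\ln\varphi)''=\varphi''/\varphi-(\varphi'/\varphi)^2\le1 .
$$

At $t=0$, the function $\ln\varphi$ has value $0$ and derivative $\mathbf EX$. Taylor's formula therefore gives Hoeffding's lemma:

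$$
\mathbf E\,e^{t(X-\mathbf EX)}\le e^{t^2/2}\qquad\text{for all }t\in\mathbb R. \tag{3}
$$

We then have

$$
\begin{aligned}
\Pr_S(Z_k>\varepsilon)
&\le e^{-m\varepsilon^2}\,\mathop{\mathbf E}_S\,e^{m\varepsilon Z_k} &&\quad(4)\\
&\le e^{-m\varepsilon^2}\mathop{\mathbf E}_{\mathbf h\sim P^k}\mathop{\mathbf E}_S\,e^{m\varepsilon|\Delta_{\mathbf h}|} &&\quad(5)\\
&\le e^{-m\varepsilon^2}\cdot2\,e^{m\varepsilon^2/2}\;=\;\delta . &&\quad(6)
\end{aligned}
$$

Line (4) is Markov's inequality.

Line (5) is Jensen's inequality for the exponential, followed by Fubini's theorem.

For Line (6), fix $\mathbf h$ and use $e^{|u|}\le e^u+e^{-u}$. The variable $m\Delta_{\mathbf h}$ is a sum of $m$ independent copies of $X-\mathbf EX$, where $X=f_{\mathbf h}(\mathbf x,y)\in[-1,1]$. Hence (3) with $t=\pm\varepsilon$ gives $\mathbf E_S\,e^{\pm m\varepsilon\Delta_{\mathbf h}}\le e^{m\varepsilon^2/2}$. □

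**Corollary 3** (Theorem 2 of Laviolette et al., 2011). *Let $D$, $\mathcal H$ and $\delta$ be as above, and let $m\ge8$. Each of the following holds with probability at least $1-\delta$ over $S\sim D^m$, simultaneously for all q-u distributions $Q$:*

$$
\big|\mathcal M^D_{Q}-\mathcal M^S_{Q}\big|\le\frac{2B\sqrt{\ln\frac{2\sqrt m}{\delta}}}{\sqrt{2m}},
\qquad
\big|\mathcal M^D_{Q^2}-\mathcal M^S_{Q^2}\big|\le\frac{2B^2\sqrt{\ln\frac{2\sqrt m}{\delta}}}{\sqrt{2m}} .
$$

*Proof.* Take $k=1$ and $k=2$ in Theorem 2, and note that $\sqrt{2/m}=2/\sqrt{2m}$ and $2\le2\sqrt m$. □

This completes the proof of the original theorem. Since $4\le2\sqrt m$ for $m\ge4$, applying Theorem 2 twice with $\delta/2$ even shows that the two inequalities hold *together* with probability at least $1-\delta$. This is the form needed to estimate the C-bound.

The tools used above are classical. Identity (2), applied to $g(h)=e^{m\Delta_h^2/2B^2}$, is how Laviolette et al. (2011) make the KL term vanish. Inequality (3) is due to Hoeffding (1963), and proving it by a second derivative is standard (Boucheron et al., 2013, Chapter 2). Line (5) is the device by which Hoeffding (1963, Section 5) treats averages of dependent sample means, such as U-statistics. Proposition 1 is a form of the duality between $\ell_\infty$ and $\ell_1$. Fortier-Dubois et al. (2015) apply such dualities to weighted votes, and obtain bounds involving the Rademacher complexity of $\mathcal H$. Our contribution is the reduction to $Z_k$, after which these tools suffice.

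To our knowledge, the closest later treatment of the theorem is that of Germain et al. (2015, Section 6). They allow general priors, and prove one change-of-measure inequality for voters and another for pairs of voters. They still go through the exponential moment of the binary KL-divergence and Pinsker's inequality. That route cannot give Theorem 2, because for nondegenerate Bernoulli variables and $m\ge2$ this exponential moment is at least $\sqrt m$ (Maurer, 2004).

Corollary 3 can also be derived from general PAC-Bayes theory without Maurer's theorem, although we have not seen this written out. For losses in an interval of length 2, a fixed prior $\pi$ and a fixed $\lambda>0$, Catoni's bound (see Alquier, 2024, Theorem 2.1) states that, with probability at least $1-\delta$, the true loss of every posterior $\rho$ exceeds its empirical loss by at most

$$
\frac{\lambda}{2m}+\frac{\mathrm{KL}(\rho\|\pi)+\ln(1/\delta)}{\lambda}.
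$$

One then shows $\mathrm{KL}(Q^k\|P^k)\le k\ln2$, tunes $\lambda$, and obtains the opposite inequality by reflecting one factor of $Q^k$. In full, this argument needs Hoeffding's lemma, Markov's inequality and Jensen's inequality, as ours does. It needs in addition the Donsker–Varadhan variational formula, the bound on the divergence, and its additivity over products. Table 1 compares the three routes.

*Table 1. What each proof uses besides the inequalities of Markov and Jensen.*

| | Laviolette et al. (2011) | Via Catoni's bound | This paper |
|---|---|---|---|
| Removing $Q$ | Identity (2) | Donsker–Varadhan formula, $\mathrm{KL}\le\ln2$, reflection | Identity (2) |
| One fixed voter | Pinsker's inequality, Bernoulli comparison, Stirling's formula, Beta integral | Inequality (3) | Inequality (3) |
| Second moment | Separate proof | Additivity of KL | Same proof |
| Logarithmic term | $\ln(2\sqrt m/\delta)$, $m\ge8$ | $\ln(2^k/\delta)$ | $\ln(2/\delta)$ |

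## 5. Two converses

The following remarks are not part of the proof. They show that each of its two ingredients is already implicit in the original statement.

First, $Z_1$ is exactly the quantity that the first bound controls. Let $s(h)\in\{-1,0,1\}$ be the sign of $\Delta_h$, and let $Q$ have density $1+s$ with respect to the uniform prior $P$. Since $s$ is odd and $P$ is invariant under negation, $Q$ is a q-u distribution. Since $\Delta_h$ is odd too,

$$
\mathcal M_Q^S-\mathcal M_Q^D=\mathop{\mathbf E}_{h\sim P}\Delta_h+\mathop{\mathbf E}_{h\sim P}|\Delta_h|=Z_1 .
$$

Thus, for $k=1$, the bound of Proposition 1 is attained on every sample.

Second, Inequality (3) can be recovered from Corollary 3. Given a random variable $X\in[-1,1]$, take $\mathbf x=X$, $y=1$ and $\mathcal H=\{h,-h\}$ with $h(\mathbf x)=\mathbf x$. The point mass at $h$ is q-u, so the corollary gives $\Pr(\Delta_h>u)\le2\sqrt m\,e^{-mu^2/2}$ for all $u>0$ and $m\ge8$. For $t>0$, using $\Delta_h\le2$ and $tu-u^2/2\le t^2/2$, we get

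$$
\big(\mathbf E\,e^{t(X-\mathbf EX)}\big)^m=\mathbf E\,e^{tm\Delta_h}
\le1+\int_0^2tm\,e^{tmu}\Pr(\Delta_h>u)\,du
\le1+4t\,m^{3/2}e^{mt^2/2}.
$$

Taking $m$-th roots and letting $m\to\infty$ gives (3) for $t>0$. Replacing $X$ by $-X$ covers $t<0$. Hence the one analytic estimate in our proof is a consequence of the theorem for a single pair of voters.

## 6. Conclusion

We have proved the KL-free bound for quasi-uniform posteriors in two steps. The triangle inequality bounds the error of every such posterior by the prior average of the absolute deviations. Jensen's inequality then shows that this average satisfies Hoeffding's two-sided bound for a single sample mean. The same argument covers every moment of the margin, every sample size, and finite or infinite families of voters. It also shows that the factor $\sqrt m$ inside the logarithm of the original bound is unnecessary.
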